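# h-hop+ Sampling: The Complexity of Estimating Influence Beyond h Hops

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several methods for influence estimation under the independent cascade model compute the beginning of a cascade exactly and spend their samples on the remainder. They condition each sample on one live edge or on a live 2-hop path. In this paper, we ask how many hops a sample can be conditioned on. We study two tasks: generating a reverse reachable set conditioned on having depth at least $h$, and estimating, with small relative error, the expected number of nodes activated at hop $h$ or later. For $h\le 3$, we give an exact polynomial-time sampler and a fully polynomial randomized approximation scheme on every network. For $h=4$, both tasks are equivalent to approximately counting independent sets in bipartite graphs (#BIS). For every fixed $h\ge5$, neither can be done in polynomial time unless NP = RP. Both hardness results hold on undirected networks whose edges all have the same probability, for any fixed rational value in $(0,1)$. Under the weighted cascade model, in contrast, both tasks take $2^{O(h)}$ times polynomial time, and this exponent is optimal under the randomized Exponential Time Hypothesis.

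**Index Terms**—Online social networks, influence estimation, sampling, approximate counting

## 1 Introduction

In an online social network, much of a user's influence is exerted within a hop or two. This part of the influence spread can be computed exactly [23], so a sample that ends there tells us nothing new. Sampling effort is better spent on cascades that travel further.

Existing work applies this idea one hop at a time. Nguyen et al. [19] simulate only cascades that leave the seed set, and SKIS [18] generates only reverse reachable (RR) sets with more than one node. The 2-hop+ method of Zhu et al. [25] generates only RR sets with a live 2-hop path. Each step removes more uninformative samples, and it is natural to ask whether the sequence continues.

In this paper, we determine where it ends. We consider RR sets conditioned on reaching depth $h$, together with the quantity that they measure, the influence exerted at hop $h$ or later. This quantity can be exponentially small, so it cannot be estimated by subtracting one approximate spread from another. The difficulty is that reaching depth $h$ requires both a long live path and the absence of every shortcut. Excluding shortcuts of at most two edges leaves a product distribution. Excluding those of three edges gives a model of bipartite independent sets, and excluding those of four edges can encode maximum cuts.

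Our contributions are as follows (see Table 1).

1) We give a 3-hop+ sampling method that is exact on every network. It estimates the influence at hop 3 or later within the time bound previously known for hop 1 or later [19].
2) We prove that four hops are #BIS-equivalent and that any fixed number of hops from five on is NP-hard. Hardness holds on undirected networks with any fixed uniform rational probability in $(0,1)$.
3) We show that both barriers disappear for fixed $h$ when the total incoming probability of each node is bounded by a constant. Under the weighted cascade model, $O(\log n)$ hops can be handled in polynomial time.

TABLE 1: Complexity of sampling and estimation at depth $h$.

| Networks | Hops | Complexity |
|---|---|---|
| Arbitrary | $h\le3$ | Polynomial |
| Arbitrary, or undirected and uniform | $h=4$ | #BIS-equivalent |
| Undirected and uniform | fixed $h\ge5$ | NP-hard |
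| Weighted cascade | $h$ in the input | $2^{O(h)}\cdot$ polynomial, tight under randomized ETH |
| Incoming probabilities sum to at most 1 | $h$ in the input | Polynomial for each $h$; estimation is W[1]-hard |

Section 2 defines the two tasks. Section 3 presents 3-hop+ sampling, and Section 4 gives the limits on deeper sampling. Section 5 treats normalized networks, Section 6 discusses related work, and Section 7 concludes. Proofs omitted from the main text are in Appendix A.

## 2 Preliminaries

Let $G=(V,E)$ be a simple directed graph with $n$ nodes, $m$ edges and no isolated nodes. Under the independent cascade (IC) model [16], each edge $(u,v)$ is independently *live* with a rational probability $p_{u,v}\in(0,1]$ and is *blocked* otherwise. We put $p_{u,v}=0$ for non-edges. Let $N_v$ and $I_v$ be the sets of out-neighbors and in-neighbors of $v$, and let $\ell_v=|I_v|$ and $\mu_v=\sum_u p_{u,v}$.

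The *weighted cascade* (WC) model has $p_{u,v}=1/\ell_v$. An *undirected $p$-uniform* network replaces each edge of an undirected graph by two independent directed edges of probability $p$.

In a realization $\omega$ of the edges, let $d(S,v)$ be the length of a shortest live path from a seed set $S$ to $v$. This is the hop at which $v$ is activated. Let $\sigma(S)$ be the expected number of activated nodes, and $\sigma_h(S)$ the expected number activated within $h$ hops. Define

$$\rho_h(S)=\sigma(S)-\sigma_{h-1}(S),\qquad \lambda_h(S)=\sigma_h(S)-\sigma_{h-1}(S).$$

We call $\rho_h(S)$ the *$h$-hop+ influence*. The case $h=1$ is the outward influence of [19].

A random RR set [4] consists of a uniformly random source $t$ and all nodes $u$ with $d(u,t)<\infty$, each labeled by its distance. Its *depth* is the largest label. A *depth-$h$ RR set* is a random RR set conditioned on having depth at least $h$. Its normalizing constant is

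$$\kappa_h=\sum\nolimits_{t\in V}\Pr[\exists u: d(u,t)=h],$$

which we assume to be positive when sampling. An RR set of smaller depth contributes nothing to $\rho_h(S)$ for any $S$. Hence

$$\sigma(S)=\sigma_{h-1}(S)+\kappa_h\cdot\Pr[\,h\le d(S,t)<\infty\mid \text{depth}\ge h\,]. \tag{1}$$

This is the $h$-hop analogue of Theorem 1 in [25]. The 2-hop+ method conditions on a live 2-hop path, which is a slightly weaker condition than depth 2 because the path may have a shortcut. The next example shows how far apart the two conditions can be.

**Example 1.** *In the complete $\frac12$-uniform network, the source has a live 3-hop path with probability tending to 1. However, the depth is at least 3 with probability at most $n(3/4)^{n-2}$. Conditioning on a live path and rejecting shallow samples therefore takes exponential time.*

An *$(\varepsilon,\delta)$-estimate* has relative error at most $\varepsilon$ with probability at least $1-\delta$. An *FPRAS* computes one in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. An *approximate sampler* achieves total variation error $\eta$ in time polynomial in the input size and $1/\eta$. Running times count arithmetic operations and uniform random numbers at unit cost, and discrete distributions are sampled by the alias method [24].

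#BIS is the problem of counting independent sets in a bipartite graph. It is conjectured to have no FPRAS, and it has one if and only if counting the downsets of a partial order does [7]. ETH and SETH denote the Exponential Time Hypothesis and its strong version, both for randomized algorithms.

**Lemma 1** (stopping rule [6], [25, Theorem 3]). *Let $Z_1,Z_2,\ldots\in[0,1]$ be i.i.d. with positive mean. There is a threshold $\Upsilon=O(\varepsilon^{-2}\log(2/\delta))$ such that the samples drawn until their sum reaches $\Upsilon$ yield an $(\varepsilon,\delta)$-estimate of the mean.*

## 3 3-hop+ Sampling

### 3.1 Probes

All our algorithms use one primitive. An *$h$-probe* for $S$ with known weight $W$ is a randomized procedure that either fails or returns a pair $(t,\omega)$ with $d(S,t)=h$. It must return each such pair with probability exactly $\Pr[\omega]/W$, so it succeeds with probability $\lambda_h(S)/W$. Its *cost* is its expected running time divided by its success probability. In all our constructions, $W=0$ exactly when $\lambda_h(S)=0$, which disposes of that case.

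**Lemma 2.** *Let $T\ge m$.*

*(i) An $h$-probe for $S$ of cost $T$ gives an $(\varepsilon,\delta)$-estimate of $\rho_h(S)$ in expected time $O(nT\Upsilon)$.*

*(ii) Such probes for all singletons give an exact depth-$h$ RR set in expected time $O(nT)$, and an $(\varepsilon,\delta)$-estimate of $\kappa_h$ in expected time $O(nT\Upsilon)$.*

### 3.2 3-hop Sampling Algorithm

For estimation, we merge $S$ into one node $s$ with $p_{s,u}=1-\prod_{w\in S}(1-p_{w,u})$. This preserves the joint law of the distances from $S$. It thus suffices to build probes for a single node $s$.

For $h=1$, choose $t$ in proportion to $p_{s,t}$ and make $(s,t)$ live. For $h=2$, choose $t$ in proportion to

$$(1-p_{s,t})\Big(1-\prod\nolimits_u(1-p_{s,u}p_{u,t})\Big),$$

block $(s,t)$, and draw the edge-disjoint 2-hop paths from $s$ to $t$ conditioned on one being live. All other edges are drawn independently. These two probes never fail.

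For $h=3$, fix $t\ne s$ and let $D_t$ be the event $d(s,t)>2$. It says that $(s,t)$ is blocked and that no pair $\{(s,u),(u,t)\}$ is entirely live. These pairs are disjoint, so

$$\Pr[D_t]=(1-p_{s,t})\prod\nolimits_{u}(1-p_{s,u}p_{u,t}).$$

We discard $t$ if this is zero. Given $D_t$, the pairs and the remaining single edges are still independent, and we call them *units*. The edges $(s,u)$ and $(u,t)$ are then live with respective probabilities

$$x_u=\frac{p_{s,u}(1-p_{u,t})}{1-p_{s,u}p_{u,t}},\qquad y_u=\frac{(1-p_{s,u})p_{u,t}}{1-p_{s,u}p_{u,t}}.$$

For $v\in I_t\setminus\{s\}$, let $C_{v,t}$ be the event that $D_t$ holds and some path $s\to u\to v\to t$ is live. The union of these events over $v$ is the event $d(s,t)=3$. By independence of the units,

$$\Pr[C_{v,t}]=\Pr[D_t]\cdot y_v\cdot\Big(1-\prod\nolimits_{u\in I_v\setminus\{s,t\}}(1-x_up_{u,v})\Big). \tag{2}$$

Given $D_t$, the event $C_{v,t}$ depends on $O(1+\ell_v)$ units. We can draw them conditioned on $C_{v,t}$ in $O(1+\ell_v)$ time. We make $(v,t)$ live, select the first $u$ for which $s\to u\to v$ is live, and condition the earlier candidates on not being live.

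Algorithm 1 combines this with the union sampling idea of Karp, Luby and Madras [15]. Its weight is $W=\sum_{v,t}\Pr[C_{v,t}]$.

**Algorithm 1: 3-hop Probe**

1. Choose $(v,t)$ with probability $\Pr[C_{v,t}]/W$.
2. Draw the units on which $C_{v,t}$ depends, conditioned on $C_{v,t}$.
3. For each $v'$ preceding $v$ in a fixed order on $I_t\setminus\{s\}$, moving backwards from $v$: draw, given $D_t$, the undrawn units on which $C_{v',t}$ depends, and **fail** if $C_{v',t}$ holds.
4. Draw all remaining units given $D_t$ and **return** $(t,\omega)$.

### 3.3 Complexity Analysis

We may regard $\omega$ as drawn in full in line 2 and revealed lazily. Each triple $(v,t,\omega)$ with $\omega\in C_{v,t}$ then has probability $\Pr[\omega]/W$. The run succeeds only when $v$ is the first node for which $C_{v,t}$ holds. Algorithm 1 is therefore a 3-probe.

To bound its cost, fix $(t,\omega)$ with $d(s,t)=3$. Let $i_1<\dots<i_r$ be the positions of the nodes $v$ for which $C_{v,t}$ holds. The run starting at $i_j$ scans back to $i_{j-1}$, or to the beginning if $j=1$. These $r$ runs together examine each position at most twice, and only one of them reaches line 4. Their total time is

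$$O\Big(m+\sum\nolimits_{v\in I_t}(1+\ell_v)\Big)=O(m).$$

Summing over $(t,\omega)$ with weights $\Pr[\omega]/W$ bounds the expected time of a run by $O(m\lambda_3(\{s\})/W)$. Hence the cost is $O(m)$.

Only nodes $u\in N_s$ contribute to the product in (2). With an $n\times n$ table of probabilities, all the values (2) take $O(m(1+|N_s|))$ time. This is $O(nm)$ for one $s$ and $O(m^2)$ for all $s$ together. Lemma 2 now gives the following.

**Theorem 1.** *Let $h\le3$. On every network, an $(\varepsilon,\delta)$-estimate of $\rho_h(S)$ can be computed in expected time $O(nm\,\varepsilon^{-2}\log(2/\delta))$. After $O(m^2)$ preprocessing, exact depth-$h$ RR sets can be generated in expected time $O(nm)$ each.*

**Remark.** The 2-hop+ method needs only linear preprocessing, but quadratic time is essentially unavoidable at depth 3. Under SETH, for no $\gamma>0$ can undirected graphs of diameter 2 and 3 be distinguished in $O(m^{2-\gamma})$ time [22]. With all probabilities equal to 1, a depth-3 RR set exists only in the second case, and one breadth-first search verifies it. So under SETH, preprocessing and the first sample cannot together take expected time $O(m^{2-\gamma})$.

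## 4 Limits of Deeper Sampling

Throughout this section, $p\in(0,1)$ is a fixed rational and $q=1-p$.

### 4.1 Padded Networks

A hard instance must make *every* node unlikely to be far away, since one easily isolated node would dominate $\rho_h$ and $\kappa_h$. Call an undirected graph with terminals $s,t$ *$(k,M)$-padded* if

- $s$ and $t$ are joined by $M$ edge-disjoint paths of at most $k$ edges, and
- every other pair of distinct nodes is joined by $M$ edge-disjoint paths of at most $k-1$ edges.

**Lemma 3.** *Let $h\ge k$. Attach a pendant path of $h-k$ edges at $t$ in a $(k,M)$-padded $p$-uniform network, giving $n$ nodes in total. Then $\rho_h(\{s\})$ and $\kappa_h/2$ both differ from $p^{h-k}\Pr[d(s,t)\ge k]$ by at most $n^3(1-p^k)^M$.*

A *cloud* is a set of $M+2$ new nodes. To *join* two sets is to add all edges between them. Suppose that a walk leads from a node $u$ to a node $w$ through one or more distinct clouds, with consecutive terms joined. Choosing different inner nodes gives $M$ edge-disjoint paths of the same length.

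**Lemma 4.** *Any undirected graph with terminals $s,t$ can be made $(4,M)$-padded by adding three clouds, without creating an $s$–$t$ path of at most three edges.*

The next lemma transfers hardness from estimation to sampling.

**Lemma 5.** *Fix $h\ge4$. On undirected $p$-uniform networks, an approximate sampler for the source of a depth-$h$ RR set yields an FPRAS for $\kappa_h$ whenever $\kappa_h>0$.*

### 4.2 Four Hops

The event $d(s,t)\ge4$ imposes pairwise conflicts between the edges leaving $s$ and the edges entering $t$. This bipartite structure gives the upper bound.

**Lemma 6.** *For arbitrary rational probabilities in $[0,1]$, approximating $\Pr[d(s,t)\ge4]$ reduces in polynomial time to approximating #BIS.*

**Theorem 2.** *The following are equivalent.*

*(a) #BIS has an FPRAS.*

*(b) $\rho_4(S)$ has an FPRAS on all networks.*

*(c) Depth-4 RR sets have an approximate sampler on all networks.*

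*The equivalence remains true when (b) and (c) are restricted to undirected $p$-uniform networks, and (b) to a single seed.*

### 4.3 Five or More Hops

With one more hop, a path $s\to v\to w\to t$ can be constrained to have no two consecutive live edges. Under this constraint, the likeliest realizations correspond to maximum cuts, however small $p$ is.

**Theorem 3.** *Fix $h\ge5$ and $\gamma\in(0,1)$. On undirected $p$-uniform networks, it is NP-hard to approximate $\rho_h(\{s\})$ or $\kappa_h$ within a factor of $\exp(n^{1-\gamma})$. Unless NP = RP, there is no approximate sampler for depth-$h$ RR sets on these networks, even for the source alone.*

**Comparison with Previous Work.** Two-terminal unreliability, $\Pr[d(s,t)=\infty]$, is #BIS-hard [9], [10]. Feng, Fu and Guo [9] leave open whether it is #BIS-easy or NP-hard. Our proofs settle its 3-hop and 4-hop versions: $\Pr[d(s,t)>3]$ is #BIS-equivalent and $\Pr[d(s,t)>4]$ is NP-hard to approximate. They do not settle the original question.

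The second threshold matches the NP-hardness of minimum 4-length-bounded edge cuts [3]. That result already implies hardness of $\Pr[d(s,t)>4]$ when edges fail with tiny, instance-dependent probability. Theorem 3 needs a different reduction because $p$ is an arbitrary constant and all nodes contribute.

## 5 h-hop+ Sampling in Normalized Networks

The hard networks above have large values of $\mu_v$. When these values are small, shortcuts can be excluded cheaply.

Call an edge *heavy* if its probability exceeds $1/2$, and *light* otherwise. Since $1-x\ge4^{-x}$ on $[0,1/2]$, all light edges into $v$ are blocked with probability at least $4^{-\mu_v}$. For $\mu\ge1$, a network is *$\mu$-balanced* if $\mu_v\le\mu$ for all $v$ and each heavy edge is the only edge into its head. Every WC network is 1-balanced.

**Theorem 4.** *On $\mu$-balanced networks, the following hold for every $h$.*

*(i) An $(\varepsilon,\delta)$-estimate of $\rho_h(S)$ takes expected time $2^{O(h\mu)}nm\log n\cdot\varepsilon^{-2}\log(2/\delta)$.*

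*(ii) After $2^{O(h)}m\log n$ preprocessing, an exact depth-$h$ RR set takes expected time $2^{O(h\mu)}\log^2n+O(L\log n)$. Here $L$ is the expected number of live edges into the nodes of the returned set.*

*Under ETH, neither task can be done in time $2^{o(h)}n^{O(1)}$ on WC networks, even for constant $\varepsilon$ and $\delta$.*

For constant $h$, a WC sample thus costs little more than writing it down. Other normalized networks can have heavy edges competing with light ones, which changes the dependence on $h$.

**Theorem 5.** *Fix $h$ and $\mu\ge1$. On networks with $\mu_v\le\mu$ for all $v$, $\rho_h(S)$ has an FPRAS and depth-$h$ RR sets can be generated exactly in expected polynomial time. With $h$ as a parameter, approximating $\rho_h(\{s\})$ within a factor of 2 is W[1]-hard, even for $\mu=1$.*

## 6 Related Work

Kempe et al. [16] studied influence maximization under the IC model, and Borgs et al. [4] introduced RR sets. Tang et al. [23] compute $\sigma_1$ and $\sigma_2$ exactly, whereas computing $\sigma_3$ is #P-hard [20]. Cancela and Petingi [5] found the same threshold for exact diameter-constrained reliability, and Amarilli et al. [2] study exact path-length probabilities at bounded treewidth.

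The closest sampling methods are those of Nguyen et al. [18], [19] and Zhu et al. [25]. The former give depth-1 RR sets and an FPRAS for $\rho_1$. The latter guarantee relative error for the total spread. Two-terminal reliability now has an FPRAS [9], but this gives no relative guarantee for differences such as $\rho_h$. We are not aware of an earlier approximation scheme for $\rho_h$ with $h\ge2$, or of an earlier classification of depth-conditioned sampling.

Several of our tools are borrowed. These include union sampling [15], sampling by self-reducibility [14], color-coding [1], [17], and the SkipEdge technique [25]. The encoding of bipartite structures by three-edge paths goes back to Provan and Ball [21] and underlies [9], [10]. Lemma 6 is in the spirit of the reduction of Goldberg and Jerrum [12] for ferromagnetic spin systems.

## 7 Conclusion

In this paper, we determined how many hops an influence sample can be conditioned on. On general networks, three hops are tractable, four are #BIS-equivalent, and five are NP-hard. Under the WC model, logarithmically many hops are tractable.

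Our results are theoretical and concern relative error in the influence beyond a given hop. The total spread remains approximable on every network, and we do not claim to estimate it faster. It remains open whether a depth-3 RR set can be generated in near-linear time after preprocessing.

## Appendix A: Missing Proofs

**Proof of Lemma 2.** (i) Run the probe. Put $Z=0$ on failure, and otherwise put

$$Z=\frac{|\{v:h\le d(S,v)<\infty\}|}{n\cdot|\{v:d(S,v)=h\}|}\in[1/n,1].$$

A realization with a node at finite distance at least $h$ has a node at distance exactly $h$. It is returned once for each such node, so $\mathbb E[Z]=\rho_h(S)/(nW)$. Lemma 1 needs at most $\lceil n\Upsilon\rceil$ successes, each taking expected time $O(T)$.

(ii) Let $W_s$ be the weight of the probe for $\{s\}$, and let $W=\sum_sW_s$. In each round, choose $s$ with probability $W_s/W$ and run its probe. Accept a returned pair $(t,\omega)$ if $s$ is the first node at distance exactly $h$ to $t$.

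Each pair $(t,\omega)$ of depth at least $h$ is accepted with probability $\Pr[\omega]/W$. The accepted RR set is therefore exact, and the acceptance probability is $\kappa_h/W$. A round takes expected time $O(T\sum_s\lambda_h(\{s\})/W)$, and $\sum_s\lambda_h(\{s\})\le n\kappa_h$. This gives the sampling bound. Applying Lemma 1 to the acceptance indicator gives the estimate of $\kappa_h$. □

**Proof of Lemma 3.** Except with probability $n^2(1-p^k)^M$, we have $d(s,t),d(t,s)\le k$, and all other ordered pairs of the padded graph are at distance at most $k-1$.

Let $t'$ be the far end of the pendant path, with $t'=t$ if $h=k$. On this good event, only $(s,t')$ and $(t',s)$ can be at a finite distance of at least $h$. The first pair is at such a distance exactly when $d(s,t)\ge k$ and the pendant path is live towards $t'$. That event has probability $p^{h-k}\Pr[d(s,t)\ge k]$. The corresponding event for the second pair has the same probability, because reversing all edges preserves the law.

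The counts defining $\rho_h(\{s\})$ and $\kappa_h$ lie in $[0,n]$, so the bad event contributes the stated error. □

**Proof of Lemma 4.** Add clouds $A,B,Z$. Join $s$ to $A$, $t$ to $B$, and $Z$ to every node outside $Z\cup\{s,t\}$. Any new $s$–$t$ path visits $Z$, which is two edges away from each terminal.

For $u,u'\notin Z\cup\{s,t\}$ and $z,z'\in Z$, use the walks

$$uZu',\quad zAz',\quad zAZu,\quad sAz,\quad sAZu,\quad tBz,\quad tBZu,\quad sAZBt.$$

Only the last has four edges. □

**Proof of Lemma 5.** Let $G$ be the input and write $\kappa=\kappa_h(G)$. Then $\min(p,q)^m\le\kappa\le n$.

For $J\ge0$, take terminals $s,t$ with $J$ common neighbors. Apply Lemma 4 and attach a pendant path of $h-4$ edges, obtaining $G_J$. By Lemma 3, with $M$ polynomially large,

$$c_J:=\kappa_h(G_J)=2p^{h-4}(1-p^2)^J(1\pm\varepsilon/10).$$

In the disjoint union of $G$ and $G_J$, the source of a depth-$h$ RR set lies in $G$ with probability $f_J=\kappa/(\kappa+c_J)$.

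The ratio $\kappa/c_J$ is $O(n)$ at $J=0$. It changes by a bounded factor at each step and exceeds 1 for some $J=O(m)$. Hence, for a constant $C\ge1$, some $J=O(m)$ has $f_J\in[1/2,\,1-1/(Cn)]$.

Use the sampler to estimate all these $f_J$ within additive error $\varepsilon/(100Cn)$. Select a $J$ whose estimate lies in $[1/3,\,1-1/(2Cn)]$. The identity $\kappa=c_Jf_J/(1-f_J)$ then gives $\kappa$ within relative error $\varepsilon$. □

**Proof of Lemma 6.** For $u\notin\{s,t\}$, let $X_u$ and $Y_u$ indicate that $(s,u)$ and $(u,t)$ are live. Then

$$\Pr[d(s,t)\ge4]=(1-p_{s,t})\,\mathbb E\Big[\prod_u(1-X_uY_u)\prod_{u\ne v}(1-p_{u,v}X_uY_v)\Big].$$

Substitute the values of all deterministic variables. Regard the remaining $X$'s as left vertices and the $Y$'s as right vertices. A factor $1-XY$ is an independent-set constraint.

For a factor $1-aXY$ with $0<a<1$, put $a_1=(1+a)/2$ and $a_2=2a/(1+a)$, so that $a_1a_2=a$. Connect $X$ to $Y$ by a three-edge path whose inner vertices have activities $\theta_i=a_i/(1-a_i)$. Summing over these two vertices gives

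$$1+\theta_1(1-X)+\theta_2(1-Y)=(1+\theta_1)^{1-X}(1+\theta_2)^{1-Y}(1-a)^{1-X-Y}(1-aXY).$$

This equals the desired factor up to positive one-variable factors. After deleting vertices of activity zero, the probability is a computable constant times

$$\Xi=\sum\nolimits_{I}\prod\nolimits_{v\in I}\theta_v.$$

Here $I$ ranges over the independent sets of a bipartite graph, and the activities are positive rationals of polynomial bit length.

It remains to remove the activities. A vertex with $j$ pendant leaves has effective activity $2^{-j}$, up to a known global factor. Non-adjacent twins with activities $\theta^{(i)}$ act as one vertex of activity $\prod_i(1+\theta^{(i)})-1$.

Given $\theta$, process $j=0,\dots,J$ and multiply by $1+2^{-j}$ as long as the product stays at most $1+\theta$. This uses at most $\log_2(1+\theta)+J$ factors, since $(1+2^{-j})^2>1+2^{-(j-1)}$. It realizes an activity in $[\theta-2^{-J}(1+\theta),\,\theta]$. For polynomially large $J$, the resulting unweighted bipartite graph determines $\Xi$ within relative error $\varepsilon/4$. □

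**Proof of Theorem 2.** *(a) implies (b) and (c).* By merging seeds, it suffices to build probes for a single node $s$. For each 4-edge path $P$ from $s$, with last node $t$, let $C_P$ be the event that $P$ is live and $d(s,t)\ge4$.

Choose $P$ in proportion to $\Pr[C_P]$ and draw $\omega$ given $C_P$. Succeed if $P$ is the lexicographically first live 4-edge path from $s$ to $t$. This is a 4-probe with success probability at least $n^{-3}$.

Conditioning on the state of an edge sets its probability to 0 or 1. So Lemma 6 approximates every $\Pr[C_P]$, and also every conditional probability needed to draw $\omega$ edge by edge. Thus, in time polynomial in the input size and $1/\eta$, we can approximate the weight within $1\pm\eta$ and simulate a run within total variation $\eta$.

By Markov's inequality, the procedures of Lemma 2 can be truncated after polynomially many runs with inverse-polynomial error. A sufficiently small inverse-polynomial $\eta$ gives (b) and (c).

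*The restricted forms of (b) and (c) each imply (a).* Let $\preceq$ be a partial order on $\{1,\dots,r\}$ with $N\ge1$ downsets. Create sets $X_i,Y_i$ of $K$ nodes each. Join $s$ to every $X_i$, $t$ to every $Y_i$, and $X_i$ to $Y_j$ whenever $j\preceq i$. Let $U=\Pr[d(s,t)\ge4]$, the probability that no path $s\to X_i\to Y_j\to t$ is live.

Call $x\in X_i$ *active* if $(s,x)$ is live, and $y\in Y_j$ *active* if $(y,t)$ is live. For $D\subseteq\{1,\dots,r\}$, let $\mathcal A_D$ be the event that $X_i$ has no active node for $i\notin D$ and $Y_i$ has none for $i\in D$. Then $\Pr[\mathcal A_D]=q^{rK}$, and two distinct such events both hold with probability at most $q^{(r+1)K}$. If $D$ is a downset, $\mathcal A_D$ implies $d(s,t)\ge4$. Therefore

$$U\ge q^{rK}(N-4^rq^K). \tag{3}$$

For $j\preceq i$, call $(i,j)$ *separated* if no path $s\to X_i\to Y_j\to t$ is live. Call it *mixed* if, in addition, both sets have an active node. Let $b=\lceil\sqrt{2K}\rceil$.

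The set $Y_j$ has between 1 and $b$ active nodes with probability at most $q^K(1+K/q)^b$. Given an active $y$, no path $s\to X_i\to y$ is live with probability $(1-p^2)^K$. The same bounds hold with the two sides exchanged. If both sets have more than $b$ active nodes, separation has probability at most $q^{b^2}\le q^{2K}$. Hence

$$\Pr[\text{mixed}]\le\xi q^K,\qquad \xi=2(1+K/q)^b(1-p^2)^K+q^K=e^{-\Omega(K)}.$$

Once $\xi\le1$, we also have $\Pr[\text{separated}]\le3q^K$.

If $d(s,t)\ge4$, all pairs $(i,i)$ are separated, and these $r$ events are independent. The probability that they all hold and one of the pairs is mixed is at most $r3^r\xi q^{rK}$. If none is mixed, some $\mathcal A_D$ holds.

When $D$ is not a downset, there are $i\in D$ and $j\notin D$ with $j\preceq i$. The separation of $(i,j)$ is required and is independent of $\mathcal A_D$. Thus

$$U\le q^{rK}\big(N+r3^r\xi+3\cdot2^rq^K\big). \tag{4}$$

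By (3) and (4), some $K=O(r+\log(1/\varepsilon))$ gives $U=q^{rK}N(1\pm\varepsilon/10)$.

Now apply Lemma 4, which preserves $U$. By Lemma 3, a polynomially large $M$ makes both $\rho_4(\{s\})$ and $\kappa_4/2$ equal to $U(1\pm\varepsilon/10)$. So an FPRAS for $\rho_4$ approximates $N$, and by Lemma 5 so does an approximate sampler. This yields an FPRAS for downsets, and hence for #BIS [7]. □

**Proof of Theorem 3.** We reduce from the NP-hard maximum cut problem [11]. Let $\Gamma$ have vertices $1,\dots,r$, no isolated vertices, $f$ edges, and maximum cut size OPT. Put $K=(rf)^{\lceil2/\gamma\rceil}$ and $M=cfK$, where the integer constant $c\ge1$ is chosen below.

*Construction.* Create clouds $A,Z,Z',B$, and clouds $X_i,H_i,Y_i$ for each vertex $i$. Join consecutive terms of

$$s,\,A,\,Z,\,Z',\,B,\,t\qquad\text{and of}\qquad A,\,X_i,\,H_i,\,Y_i,\,B\quad(1\le i\le r).$$

For each ordered pair $(i,j)$ of adjacent vertices of $\Gamma$, add $K$ *strands*. A strand is a path $s,v,w,t$ with $v\in X_i$ and $w\in Y_j$. Distinct strands use distinct nodes $v$ and $w$. Finally, attach a pendant path of $h-5$ edges at $t$. The network has $n=O(rfK)$ nodes.

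In the graph of joined clouds, any two clouds lie on a common cycle of length 7 or 8, so they are within distance 4. Every cloud lies on a 7-cycle with $A$ and $B$, so it is within distance 3 of each. A walk with fewer than two edges can be lengthened by going to an adjacent cloud and back. Hence the network without its pendant path is $(5,M)$-padded.

*Short paths.* The neighbors of $s$ are the nodes of $A$ and the strand nodes $v$. The neighbors of $t$ are the nodes of $B$ and the strand nodes $w$. So the only $s$–$t$ paths of at most three edges are the strands.

The middle node of a 4-edge path must be a strand node or lie in some $H_i$. The 4-edge paths are therefore

- $s,A,v,w,t$ and $s,v,w,B,t$, with $v,w$ on the same strand, and
- $s,v,H_i,w,t$, with strand nodes $v\in X_i$ and $w\in Y_i$.

Orient the strands from $s$ to $t$, and let $F$ be the event that both of the following hold.

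1. No strand has two consecutive live edges.
2. For each $i$, either all edges from $s$ into $X_i$ are blocked, or all edges from $Y_i$ into $t$ are blocked.

By the list above, $F$ implies $d(s,t)\ge5$. The converse holds whenever each connection $s\to A\to v$, $w\to B\to t$ and $v\to H_i\to w$ in the list has a live path. Hence

$$\big|\Pr[d(s,t)\ge5]-\Pr[F]\big|\le n^2(1-p^2)^M. \tag{5}$$

*The probability of $F$.* For $D\subseteq\{1,\dots,r\}$, let $F_D$ be the event that condition 1 holds, the edges from $s$ into $X_i$ are blocked for $i\notin D$, and the edges from $Y_i$ into $t$ are blocked for $i\in D$. Then $F=\bigcup_DF_D$.

Under $F_D$, each strand has 0, 1 or 2 end edges that must be blocked. It meets its requirements with probability

$$\pi_0=q+pq^2,\qquad\pi_1=q(1-p^2),\qquad\pi_2=q^2,$$

respectively. An edge of $\Gamma$ cut by $D$ contributes $(\pi_0\pi_2)^K$, and an uncut edge contributes $\pi_1^{2K}$. The key inequality is

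$$\vartheta:=\frac{\pi_0\pi_2}{\pi_1^2}=1+\frac{p^3}{(1-p)(1+p)^2}>1 .$$

Thus $\Pr[F_D]=\pi_1^{2fK}\vartheta^{K\cdot\mathrm{cut}(D)}$. With $\Phi=\pi_1^{2fK}\vartheta^{K\cdot\mathrm{OPT}}$, we obtain

$$\Phi\le\Pr[F]\le2^r\Phi. \tag{6}$$

*Recovering the cut.* Choose $c$ with $(1-p^5)^c\le\pi_1^2/2$. The errors in Lemma 3 and (5) then total at most $2n^32^{-fK}\Phi$. By (6), for all but finitely many $\Gamma$, both $\rho_h(\{s\})$ and $\kappa_h/2$ lie in $[\,p^{h-5}\Phi/2,\ 2^{r+1}\Phi\,]$.

Our choice of $K$ gives $r=o(K)$ and $n^{1-\gamma}=o(K)$. So any approximation within a factor of $\exp(n^{1-\gamma})$ has logarithm

$$2fK\ln\pi_1+K\cdot\mathrm{OPT}\cdot\ln\vartheta\pm o(K),$$

which determines OPT. By Lemma 5, an approximate sampler would give NP $\subseteq$ BPP, and hence NP = RP. □

**Proof of Theorem 4.** Assume $h<n$, since otherwise $\rho_h(S)=\kappa_h=0$. By [1], [17], we can build in time $2^{O(h)}n\log n$ a family $\mathcal C$ of $2^{O(h)}\log n$ colorings of $V$ with $h+1$ colors, such that every set of $h+1$ nodes receives distinct colors under one of them.

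For a path $P=(v_0,\dots,v_h)$, let $w(P)$ be the product of its probabilities. For each coloring, dynamic programming over pairs (last node, set of used colors) sums $w(P)$ over the paths whose nodes have distinct colors. Let $W$ be the total over $\mathcal C$. This takes time $2^{O(h)}m\log n$, including an alias table for each state. Tracing back through the tables, we can draw such a pair $(\chi,P)$, with $\chi\in\mathcal C$, with probability $w(P)/W$ in $O(h)$ time.

(i) Restrict the dynamic program to paths with $v_0\in S$ and no other node in $S$. Draw $(\chi,P)$, and draw $\omega$ given that $P$ is live. Return $(v_h,\omega)$ if all of the following hold:

- $d(S,v_h)=h$;
- $P$ is the lexicographically first live $h$-edge path from $S$ to $v_h$;
- $\chi$ is the first coloring that gives the nodes of $P$ distinct colors.

Each pair $(t,\omega)$ with $d(S,t)=h$ arises from exactly one $(\chi,P)$, with probability $\Pr[\omega]/W$. So this is an $h$-probe.

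The third condition has probability at least $1/|\mathcal C|$. The first two hold whenever all edges into $v_1,\dots,v_h$ outside $P$ are blocked. These edges are light because the network is balanced, so this has conditional probability at least $4^{-\mu h}$. The cost is therefore $2^{O(h\mu)}m\log n$, and Lemma 2(i) applies.

(ii) Allow all starting nodes. Draw $(\chi,P)$ and search backwards from $t=v_h$ to depth $h$, with $P$ forced live. Accept if $\chi$ is first as above and $P$ is first among the live $h$-edge paths into $t$ that start at distance exactly $h$. On acceptance, complete the search.

Each $(t,\omega)$ of depth at least $h$ is accepted with probability $\Pr[\omega]/W$. As before, the acceptance probability is at least $4^{-\mu h}/|\mathcal C|$.

Each live edge outside $P$ found by the truncated search begins a live path of at most $h$ edges, none of them in $P$, that ends on $P$. The expected number of such paths is at most $(h+1)\sum_{j\le h}\mu^j$. SkipEdge [25] lists the live edges into a node in $O(\log n)$ time per live edge, plus $O(\log n)$ for the node. A round thus takes expected time $2^{O(h\mu)}\log n$, and completing the accepted search takes $O(L\log n)$.

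*Lower bound.* In a WC network, any path can be live while all other edges into its non-initial nodes are blocked. So $\rho_{n-1}(\{s\})>0$ exactly when a Hamiltonian path starts at $s$, and the labels of a depth-$(n-1)$ RR set spell out a Hamiltonian path. Under ETH, this problem has no $2^{o(n)}$ algorithm [13]. □

**Proof of Theorem 5.** *Algorithm.* Let $P$ be an $h$-edge path from $S$ to a node $t$. Let $Q_P$ be the set of nodes that can reach a node of $P$ by at most $h$ heavy edges. Each node has fewer than $2\mu$ heavy incoming edges, so $|Q_P|\le b:=(h+1)^2(2\mu)^h$.

Let $C_P$ be the event that $P$ is live and that no shorter path from $S$ to $t$ consists only of edges of $P$ and live heavy edges into $Q_P$. It depends on at most $h+2\mu b$ edges. By enumeration, we can compute its probability and sample from it exactly.

Choose $P$ in proportion to $\Pr[C_P]$ and draw $\omega$ given $C_P$. Succeed if $d(S,t)=h$ and $P$ is the first live $h$-edge path from $S$ to $t$. These two conditions imply $C_P$, so this is an $h$-probe.

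Given $C_P$, all light edges into $Q_P$ outside $P$ are blocked with probability at least $4^{-\mu b}$. In that case, trace any live path of at most $h$ edges backwards from $t$. By induction, its nodes lie in $Q_P$ and each of its edges is heavy or belongs to $P$. Hence $d(S,t)=h$.

A pair $(t,\omega)$ arises from at most $n^h$ paths, so the success probability is at least $4^{-\mu b}n^{-h}$. Lemma 2 gives both algorithms.

*Hardness.* We reduce from Multicolored Clique, which is W[1]-hard in the number $k$ of color classes [8]. Let $c=\binom k2$, let $E_1,\dots,E_c$ be the edge sets between pairs of classes, and let $f\ge1$ be the total number of edges. Put $\eta=2^{-(k+5)}f^{-c}$. Build the following acyclic network.

- Add a path $s\to z_{-1}\to z_0$ with probabilities 1.
- For each vertex $x$, add an edge $s\to a_x$ of probability $1-\eta$.
- For each $e=\{x,y\}\in E_j$, add a path $z_{j-1}\to e'\to e''\to z_j$ with probabilities $\eta$. Also add edges $a_x\to e'$ and $a_y\to e''$ of probability $1-\eta$.

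Every node has $\mu_v\le1$. Let $h=3c+2$. The only paths from $s$ with at least $h$ edges are the *spines*, which run through $z_0,\dots,z_c$ and select one edge from each $E_j$. So $\rho_h(\{s\})=\Pr[d(s,z_c)=h]$.

Suppose that a multicolored clique exists. Make its spine live, block its $k$ edges $s\to a_x$, and block all other edges into $z_1,\dots,z_c$. This forces $d(s,z_c)=h$, so

$$\rho_h(\{s\})\ge\eta^{3c+k}(1-\eta)^f\ge\eta^{3c+k}/2 .$$

Otherwise, the edges selected by any spine have at least $k+1$ distinct endpoints. For each endpoint $x$, fix one two-edge shortcut from $s$ through $a_x$ to the spine. These shortcuts are edge-disjoint, and each fails with probability at most $2\eta$. Hence

$$\rho_h(\{s\})\le f^c\eta^{3c}(2\eta)^{k+1}=\eta^{3c+k}/16 .$$

A factor-2 approximation distinguishes the two cases. □
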